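\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\top}}
\newcommand{\tf}{t_{\mathrm f}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\ba}{\mathbf a}\newcommand{\be}{\mathbf e}
\newcommand{\bn}{\mathbf n}\newcommand{\bp}{\mathbf p}
\newcommand{\bv}{\mathbf v}\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}\newcommand{\bo}{\mathbf 0}
\newcommand{\bxi}{\boldsymbol\xi}\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bla}{\boldsymbol\lambda}
\newcommand{\mA}{\mathbf A}\newcommand{\mB}{\mathbf B}
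\newcommand{\mK}{\mathbf K}\newcommand{\mR}{\mathbf R}
\newcommand{\cA}{\mathcal A}\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}\newcommand{\cZ}{\mathcal Z}

\begin{document}

\title{Exact Reduction of Waypoint-Constrained Trajectory Optimization with
Active Polyhedral Constraints under an Angle or Parity Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For feedback-linearizable systems, the local minimizers of
waypoint-constrained trajectory optimization (WCTO) are known to be finite
kernel expansions when the path constraint is open, hence never active. We
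extend this reduction to active, nonconvex constraints with corners, at any
order. The cost is the energy of the virtual input, and the constraint
confines flat outputs with decoupled linear models to a closed polyhedral
region. If nearby walls have normals with nonnegative inner products and are
compatible with the model, every local minimizer is a kernel expansion whose
number of extra knots is bounded explicitly in terms of its cost. A program
with finitely many unknowns then certifies local and global minimizers. If the
region also lies where the linearization is valid, feasibility alone gives
existence, and no a posteriori check is needed. For identical integrator chains
and arbitrary angles, the expansion remains finite inside a convex polyhedron
at odd order and outside disjoint convex polyhedra at even order, provided that
the initial point and the waypoints avoid sharp corners. We give no bound in
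these two cases. At every even order, we construct a polyhedral cone in $\R^3$
inside which a minimizer has infinitely many knots.
\end{abstract}

\section{Introduction}

A robot that visits prescribed waypoints usually has to respect walls and
obstacles on the way. Its cheapest motion tends to graze them, slide along
them, or bend around their edges. Planners such as
\cite{mellinger,wang} search over splines with a chosen number of pieces. This
raises the question of whether any finite number of pieces contains the true
optimum once contacts occur, and of how many are needed.

Yang, Guillemet, El Rawas, Unser, and Jones \cite{yang} answered the question
in the absence of contacts. They studied waypoint-constrained trajectory
optimization (WCTO) for feedback-linearizable systems, with the open domain of
the linearization as the only path constraint. Their main theorem represents
each local minimizer by one kernel term per waypoint. Its converse requires an
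a posteriori check that the candidate stays in the domain, and existence is
proved under a small-energy assumption. When the check fails, as in one of
their experiments, the theorem certifies nothing. The natural remedy is to
impose a closed constraint inside the domain. This constraint can be active at
infinitely many instants, so the orthogonal projection behind the representer
theorem no longer preserves feasibility.

In this paper, we prove exact reductions for closed polyhedral constraints on
flat outputs with decoupled linear models. We make three contributions.
1)~Under an angle condition on nearby walls and a compatibility condition with
the model, we extend all parts of \cite[Thm.~III.3]{yang} to active
constraints, with an explicit number of movable knots. The region may be
nonconvex, the order is arbitrary, and the waypoints may lie on the boundary.
If the region lies in the domain of the linearization, both the check and the
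small-energy assumption disappear.
2)~For identical models that contain an integrator, we replace the angle
condition by a parity condition and still obtain finitely many knots, though
without a bound. This covers minimum jerk inside any convex polyhedron and
minimum snap among disjoint convex polyhedral obstacles, as long as the initial
point and the waypoints avoid sharp corners.
3)~We show that finiteness fails inside some convex polyhedra at every even
order.

Section~\ref{sec:prelim} recalls the contact-free reduction and earlier work on
active constraints. Section~\ref{sec:main} proves the two positive results.
Section~\ref{sec:ex} gives examples and counterexamples, and
Section~\ref{sec:concl} lists what remains open.

\emph{Notation.} Vectors and matrices are bold, and sets are calligraphic. We
write $\partial=\mathrm d/\mathrm dt$ and $x_+=\max(x,0)$. Differential
inequalities are meant in the sense of distributions.

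\section{Preliminaries and Related Works}\label{sec:prelim}

\subsection{Linearizing Coordinates and the Kernel}

A full-state feedback-linearizable system is carried by a diffeomorphism
$\bz=\mathbf T(\bx)$ and a feedback law to
\begin{equation}\label{eq:lin}
 \dot\bz=\mA\bz+\mB\bv,
\end{equation}
on an open set $\cD_z\subseteq\R^n$. The pair $(\mA,\mB)$ is controllable,
$\mB$ has full column rank $m$, and $\bv$ is the virtual input. An affine
equality or weak inequality on the physical state $\bx(t_i)$ becomes
$\bz(t_i)\in\cC_i$, where $\cC_i$ is relatively closed in $\cD_z$. We use no
other property of $\cC_i$.

Fix $\mR\succ0$, $\tf>0$, and $\bz_0\in\cD_z$. Let $\cZ$ and $\cH$ be the sets
of solutions of \eqref{eq:lin} in $\R^n$ on $[0,\tf]$ with square-integrable
input that start at $\bz_0$ and at $\bo$, respectively. For two solutions, set
\[
 \ip{\bz}{\tilde\bz}=\int_0^{\tf}\bv\tp\mR\tilde\bv\dd t,\qquad
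 J(\bz)=\ip{\bz}{\bz}.
\]
Then $\cH$ is a Hilbert space, with norm $\norm{\cdot}_\cH$. Local minimality
always refers to the distance $\norm{\bz-\tilde\bz}_\cH$. The reproducing
kernel of $\cH$ is \cite{aubin,yang}
\[
 \mK(t,s)=\int_0^{\min(t,s)}e^{\mA(t-\tau)}\mB\mR^{-1}\mB\tp
 e^{\mA\tp(s-\tau)}\dd\tau .
\]
This means that $\ip{\mK(\cdot,s)\ba}{\delta\bz}=\ba\tp\delta\bz(s)$ for
$\delta\bz\in\cH$. The input of $\mK(\cdot,s)\ba$ equals
$\mR^{-1}\mB\tp e^{\mA\tp(s-t)}\ba$ for $t<s$ and vanishes for $t>s$. Weak
convergence in $\cH$ implies pointwise convergence, and
\cite[Lem.~III.1]{yang} gives
\begin{equation}\label{eq:sup}
 \max_t\norm{\delta\bz(t)}\le\kappa\norm{\delta\bz}_\cH,\qquad
 \kappa=\norm{\mK(\tf,\tf)}^{1/2}.
\end{equation}

\subsection{Reductions of WCTO}

\subsubsection{Open Path Constraints}
A \emph{kernel expansion} with \emph{knots} $s_j\in(0,\tf]$ is a finite sum
\begin{equation}\label{eq:exp}
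 \bz(t)=e^{\mA t}\bz_0+\sum_j\mK(t,s_j)\ba_j,\qquad\ba_j\in\R^n .
\end{equation}
Consider the minimization of $J$ subject to $\bz(t_i)\in\cC_i$ and
$\bz(t)\in\cD_z$. By \cite[Thm.~III.3]{yang}, each local minimizer is an
expansion with knots $t_i$ and locally minimizes $J$ among the expansions with
these knots that meet the waypoints. Conversely, a local or global minimizer
among these expansions is one of the original problem if it stays in $\cD_z$.

\subsubsection{Active Path Constraints}
The closest exact results concern scalar splines with bounds. Opfer and Oberle
\cite{opfer} characterized cubic splines under constant bounds and noted that
their approach extends to higher order. Dontchev \cite{dontchev} and Dontchev
and Kolmanovsky \cite{dk} studied best interpolation in a strip and its
reduction to convex optimization. We borrow from this literature the idea that
a bound fixes the sign of the highest derivative and that contacts create
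knots. We claim no novelty for a single polynomial spline with bounds.

For several outputs, Beaver \emph{et al.} \cite{beaver} studied the planar
double integrator among polygons, and Kamm \emph{et al.} \cite{kamm}
characterized the optimal collision-free motion of two robots. Other methods
approximate the problem. They tighten the constraints \cite{aubin}, restrict
the curves to polynomials \cite{graesdal}, or let the number of pieces grow as
the tolerance shrinks \cite{amiri}.

In optimal control, a finite number of junctions with the boundary is commonly
a hypothesis \cite{bonnans} or an input of the method \cite{trelat}. It cannot
be taken for granted, since Robbins \cite{robbins} showed that contacts can
accumulate for a constraint of order three. Below, finiteness is a conclusion,
and several walls of high order may be active together, with linearly dependent
normals.

\section{Main Results}\label{sec:main}

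Section~\ref{sec:form} states the problem and the assumptions.
Section~\ref{sec:count} bounds the number of knots of a stationary trajectory,
and Section~\ref{sec:red} derives the exact reduction.
Section~\ref{sec:parity} treats polyhedra with arbitrary angles.

\subsection{Problem Formulation}\label{sec:form}

The following assumption holds throughout.

\begin{assumption}[Decoupled outputs]\label{ass:model}
For some $k\ge0$, system \eqref{eq:lin} is the direct sum of $k$ scalar systems
\[
 \chi_l(\partial)p_l=v_l,\qquad l=1,\dots,k,
\]
and of an arbitrary, possibly absent, controllable system. Each $\chi_l$ is a
real monic polynomial of degree $r_l\ge1$, and the state of the $l$th system is
$(p_l,\dots,p_l^{(r_l-1)})$. The weight is
$\mR=\operatorname{diag}(\mathbf I_k,\mR')$.
\end{assumption}

For $k=0$, this is no restriction. By the Brunovsk\'y form and
\cite[Prop.~II.1]{yang}, every feedback-linearizable system also has such a
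model with $k=m$. The $p_l$ are then flat outputs, and the $\chi_l$ are any
monic polynomials whose degrees are the controllability indices. Minimum jerk
and minimum snap correspond to $\chi_l(s)=s^3$ and $\chi_l(s)=s^4$. We set
$\bp=(p_1,\dots,p_k)$ and $r=\max_lr_l$, and let $\omega$ be the largest
absolute imaginary part of a root of the $\chi_l$ ($r=\omega=0$ if $k=0$). We
also write $D_\chi=\chi(-\partial)\chi(\partial)$.

Given a closed set $\cF\subseteq\R^k$ and times $0<t_1\le\dots\le t_N=\tf$, we
consider
\begin{equation}\label{eq:P}\tag{P}
\begin{aligned}
 \min_{\bz\in\cZ}\ \ &J(\bz)\\
 \text{s.t.}\ \ &\bz(t_i)\in\cC_i,\quad i=1,\dots,N,\\
 &\bp(t)\in\cF,\quad\bz(t)\in\cD_z,\quad t\in[0,\tf].
\end{aligned}
\end{equation}
A free final state corresponds to $\cC_N=\cD_z$. The problem of \cite{yang} is
the case $k=0$.

\begin{definition}\label{def:wall}
A \emph{wall system} on an open set $\cU\subseteq\R^k$ is a finite family of
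functions $h_j(\bp)=\bn_j\tp\bp-d_j$, $\bn_j\ne\bo$, such that $\cF$ coincides
in $\cU$ with a union of intersections of the half-spaces $\{h_j\ge0\}$. The
empty family is allowed if $\cU\subseteq\cF$. The system is
\begin{enumerate}
\item \emph{aligned} if $\bn_i\tp\bn_j\ge0$ for all $i,j$;
\item \emph{compatible} if each $\bn_j$ is supported on outputs that share one
polynomial $\chi_{(j)}$, and $\chi_{(j)}(0)^2d_j\le0$.
\end{enumerate}
\end{definition}

Intersections describe the corners of a room, and unions describe the corners
of an obstacle. Compatibility is automatic for integrator chains of equal
length. For other identical models, it holds if each half-space contains the
origin. We use wall systems through their \emph{monotonicity}. If
$\bp\in\cF\cap\cU$, $\tilde\bp\in\cU$, and $h_j(\tilde\bp)\ge0$ whenever
$h_j(\bp)\ge0$, then $\tilde\bp\in\cF$.

\begin{assumption}[Angle condition]\label{ass:angle}
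There are $\rho>0$ and an integer $q\ge0$ such that every open ball of radius
$\rho$ centered in $\cF$ has an aligned and compatible wall system with at most
$q$ walls.
\end{assumption}

Section~\ref{sec:regions} shows that, for integrator chains of equal length,
such regions include fields of box obstacles and exhaust every open set.

\subsection{Counting the Knots}\label{sec:count}

Let $\bz\in\cZ$ satisfy $\bp(t)\in\cF$ for all $t$, and let
$\cI\subseteq(0,\tf)$ be an open interval. A \emph{variation on $\cI$} is a
$\delta\bz\in\cH$ with compact support in $\cI$. It is \emph{admissible} if
$\bp+\varepsilon\,\delta\bp$ stays in $\cF$ for all small $\varepsilon>0$. We
call $\bz$ \emph{stationary} on $\cI$ if $\ip{\bz}{\delta\bz}\ge0$ for all
admissible variations on $\cI$, and \emph{knot-free} on $\cI$ if
$\ip{\bz}{\delta\bz}=0$ for all variations on $\cI$.

\begin{lemma}\label{lem:pieces}
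Let $\cT\subset(0,\tf]$ be finite with $\tf\in\cT$. If $\bz$ is knot-free near
every point of $(0,\tf)\setminus\cT$, then it is a kernel expansion with knots
in $\cT$.
\end{lemma}

\begin{proof}
Let $[a,b]$ lie in a knot-free interval. Every input $\delta\bv$ supported in
$[a,b]$ with $\int_a^be^{-\mA t}\mB\,\delta\bv\dd t=\bo$ generates a variation.
These inputs form the $\mR$-orthogonal complement of the finite-dimensional
space of functions $\mR^{-1}\mB\tp e^{-\mA\tp t}\bla$, $\bla\in\R^n$. Hence
$\bv$ is such a function on $[a,b]$. Controllability makes $\bla$ unique, so
$\bla$ is constant on each component of $(0,\tf)\setminus\cT$. For $s\in\cT$,
let $\ba_s=e^{-\mA\tp s}(\bla(s^-)-\bla(s^+))$, with $\bla(\tf^+)=\bo$. By
telescoping, $\sum_s\mK(\cdot,s)\ba_s$ has the input $\bv$.
\end{proof}

Let $\be\in\R^k$ be supported on outputs that share the polynomial $\chi$, and
let $\varphi\in C_c^\infty(\cI)$. We denote by $[\varphi\be]$ the variation with
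$\delta\bp=\varphi\be$ that leaves the remaining subsystem unchanged.
Integration by parts gives
\begin{equation}\label{eq:test}
 \ip{\bz}{[\varphi\be]}
 =\int\chi(\partial)(\be\tp\bp)\,\chi(\partial)\varphi\dd t
 =\int\be\tp\bp\;D_\chi\varphi\dd t .
\end{equation}

\begin{lemma}\label{lem:sign}
Let $\bz$ be stationary on $\cI$, and let $(h_j)$ be a wall system on
$\cU\supseteq\bp(\cI)$. If $\be$ is as above and $\bn_j\tp\be\ge0$ for all $j$,
then $D_\chi(\be\tp\bp)\ge0$ on $\cI$.
\end{lemma}

\begin{proof}
Let $\varphi\ge0$. For small $\varepsilon>0$, the curve
$\bp+\varepsilon\varphi\be$ stays in $\cU$ on the compact support of $\varphi$,
and no $h_j$ decreases. By monotonicity, $[\varphi\be]$ is admissible. Now
apply \eqref{eq:test}.
\end{proof}

A nonnegative distribution is a locally finite measure. If $\chi$ has degree
$r'$ and $D_\chi y$ is a locally finite signed measure, then $y$ is
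$C^{2r'-2}$ and $y^{(2r'-1)}$ has locally bounded variation. The next lemma is a
form of the generalized Rolle theorem of P\'olya \cite{polya}.

\begin{lemma}\label{lem:zeros}
Let $\chi$ be one of the $\chi_l$ and let $\omega|\cI|<\pi$. If $y$ is
continuous and $D_\chi y\ge0$ on $\cI$, then the zero set of $y$ has at most
$2r$ boundary points in $\cI$.
\end{lemma}

\begin{proof}
Let $r'=\deg\chi$. The monic operator $(-1)^{r'}D_\chi$ is a product of real
first-order factors and of factors $(\partial-a)^2+b^2$ with $0<b\le\omega$.
With $c$ the midpoint of $\cI$, the function $u=e^{at}\cos(b(t-c))$ is positive
on $\cI$, and the latter factor equals
$(\partial-2a+\dot u/u)(\partial-\dot u/u)$. Thus
\[
 (-1)^{r'}D_\chi=(\partial-\alpha_{2r'})\cdots(\partial-\alpha_1)
\]
with smooth real $\alpha_l$. Set $y_0=y$, $y_l=(\partial-\alpha_l)y_{l-1}$, and
$w_l=\exp(-\int\alpha_l)>0$. Then $\partial(w_ly_{l-1})=w_ly_l$. In particular,
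$w_{2r'}y_{2r'-1}$ is monotone, so $y_{2r'-1}$ changes sign at most once.

Suppose that $y$ vanishes on an open subinterval. All $y_l$ vanish there. By
downward induction on $l$, each $w_ly_{l-1}$ is monotone and of one sign on
each side of that subinterval. Hence the zero set of $y$ is an interval, with
at most two boundary points.

Otherwise, suppose that $y$ has $2r'+1$ zeros. Then $y_1$ takes both signs in
each of the $2r'$ gaps, so it changes sign at least $2r'$ times. By Rolle's
argument, passing from $y_l$ to $y_{l+1}$ loses at most one sign change. So
$y_{2r'-1}$ changes sign at least twice, a contradiction.
\end{proof}

A trajectory may slide along a face or an edge. The following lemma shows that
sliding needs no knots.

\begin{lemma}\label{lem:slide}
Let $\bz$ be stationary on $\cI$, with an aligned and compatible wall system on
$\cU\supseteq\bp(\cI)$. If each $h_j(\bp(\cdot))$ vanishes either everywhere or
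nowhere on $\cI$, then $\bz$ is knot-free on $\cI$.
\end{lemma}

\begin{proof}
Let $\cJ$ index the walls that vanish everywhere. Given a variation
$\delta\bz$, choose $\varphi\in C_c^\infty(\cI)$ with $\varphi\ge0$ and
$\varphi=1$ on the support of $\delta\bz$. For $j\in\cJ$, alignment gives
$\sum_{i\in\cJ}\bn_j\tp\bn_i\ge\norm{\bn_j}^2>0$. For large $c$, the variation
$\delta\bz+c\sum_{i\in\cJ}[\varphi\bn_i]$ therefore decreases no wall of $\cJ$.
A small multiple of it preserves the signs of the other walls, so it is
admissible. Since $\bn_i\tp\bp\equiv d_i$ for $i\in\cJ$, \eqref{eq:test} and
compatibility give
\[
 0\le\ip{\bz}{\delta\bz}+c\sum_{i\in\cJ}\chi_{(i)}(0)^2d_i\int\varphi\dd t
 \le\ip{\bz}{\delta\bz}.
\]
The same holds for $-\delta\bz$.
\end{proof}

\begin{lemma}\label{lem:window}
Let $\bz$ be stationary on $\cI$, where $\omega|\cI|<\pi$, with an aligned and
compatible system of $q$ walls on $\cU\supseteq\bp(\cI)$. Then $\bz$ is
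knot-free near all but at most $2rq$ points of $\cI$.
\end{lemma}

\begin{proof}
By alignment, Lemma~\ref{lem:sign} applies to $\be=\bn_j$. Hence
\[
 D_{\chi_{(j)}}h_j(\bp)=D_{\chi_{(j)}}(\bn_j\tp\bp)-\chi_{(j)}(0)^2d_j\ge0 .
\]
By Lemma~\ref{lem:zeros}, the zero sets of the functions $h_j(\bp(\cdot))$ have
at most $2rq$ boundary points in total. Lemma~\ref{lem:slide} applies near every
other point.
\end{proof}

It remains to cover the horizon by such intervals. Fix a cost level $E\ge0$. If
$J(\bz)\le E$, then \eqref{eq:lin}, \eqref{eq:sup}, and the Cauchy--Schwarz
inequality bound the length of $\bz$, and thus of $\bp$, by
\begin{multline}\label{eq:L}
 L=\int_0^{\tf}\norm{\mA e^{\mA t}\bz_0}\dd t\\
 +\sqrt E\,\big(\kappa\,\tf\norm{\mA}+\sqrt{\tf}\,\norm{\mB\mR^{-1/2}}\big).
\end{multline}

\begin{proposition}\label{prop:count}
Let Assumption~\ref{ass:angle} hold, and let $\cT\subset(0,\tf]$ be finite with
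$\tf\in\cT$. If $J(\bz)\le E$ and $\bz$ is stationary on each component of
$(0,\tf)\setminus\cT$, then $\bz$ is a kernel expansion with at most
\[
 2rq\big(|\cT|+\lfloor L/\rho\rfloor+\lfloor\omega\tf\rfloor\big)
\]
knots outside $\cT$.
\end{proposition}

\begin{proof}
Cut $[0,\tf]$ at the points of $\cT$, at the first times when the length of
$\bp$ reaches $\rho,2\rho,\dots$, and, if $\omega>0$, at the multiples of
$1/\omega$. This gives at most
$|\cT|+\lfloor L/\rho\rfloor+\lfloor\omega\tf\rfloor$ pieces. On each piece,
$\bp$ stays within $\rho/2$ of one of its values. Extend the interior of each
piece slightly past those endpoints that are not in $\cT\cup\{0\}$. The
resulting open intervals $\cI$ avoid $\cT$ and cover $(0,\tf)\setminus\cT$.
Each has $\omega|\cI|<\pi$, and $\bp(\cI)$ lies in an open ball of radius $\rho$
centered in $\cF$. Apply Lemma~\ref{lem:window} to each interval, and then
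Lemma~\ref{lem:pieces}.
\end{proof}

\subsection{Exact Finite-Dimensional Reduction}\label{sec:red}

Let $\cS_M$ be the set of expansions \eqref{eq:exp} with the fixed knots
$s_i=t_i$, $i\le N$, and $M$ movable knots $s_{N+1},\dots,s_{N+M}$. Zero
coefficients are allowed, so $\cS_M\subseteq\cS_{M+1}$. The reduced program is
\begin{equation}\label{eq:PM}\tag{P$_M$}
\begin{aligned}
 \min_{\bz\in\cS_M}\ \ &\sum_{i,j=1}^{N+M}\ba_i\tp\mK(s_i,s_j)\ba_j\\
 \text{s.t.}\ \ &\bz(t_i)\in\cC_i,\ \ i\le N,\qquad
 \bp([0,\tf])\subseteq\cF .
\end{aligned}
\end{equation}
Its objective equals $J(\bz)$, and it has $nN+(n+1)M$ unknowns. Let
$\cG\subseteq\R^n$ be the closed set of states whose output $\bp$ lies in
$\cF$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:model} and~\ref{ass:angle} hold. Given $E\ge0$, define
$L$ by \eqref{eq:L} and set
\[
 M=2rq\big(N+\lfloor L/\rho\rfloor+\lfloor\omega\tf\rfloor\big),\quad
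 M'=(2rq+2)M .
\]
\begin{enumerate}
\item Every local minimizer of \eqref{eq:P} with cost at most $E$ belongs to
$\cS_M$ and is a local minimizer of (P$_{M''}$) for all $M''\ge M$.
\item Conversely, let $\bz^\star\in\cS_M$ be a local minimizer of (P$_{M'}$)
with cost at most $E$. If $\bz^\star$ stays in $\cD_z$, it is a local minimizer
of \eqref{eq:P}.
\item Suppose that \eqref{eq:P} has a feasible point of cost at most $E$. Then
every global minimizer of \eqref{eq:PM} that stays in $\cD_z$ is a global
minimizer of \eqref{eq:P}.
\item If $\cG\subseteq\cD_z$, the condition of staying in $\cD_z$ is automatic.
If, moreover, \eqref{eq:P} has a feasible point of cost at most $E$, then
\eqref{eq:P} and \eqref{eq:PM} have the same nonempty set of global minimizers.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1 (representer form).} Let $\bz^\star$ be as in 1). Its range is a
compact subset of $\cD_z$, so by \eqref{eq:sup} all nearby trajectories stay in
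$\cD_z$. Small positive multiples of an admissible variation between waypoint
times therefore preserve feasibility. Hence $\bz^\star$ is stationary on each
component of $(0,\tf)\setminus\{t_1,\dots,t_N\}$, and
Proposition~\ref{prop:count} gives $\bz^\star\in\cS_M$. The feasible points of
(P$_{M''}$) near $\bz^\star$ are feasible for \eqref{eq:P}, which proves 1).

\emph{Step 2 (global converse).} For a feasible point $\bz$ of \eqref{eq:P},
let
\[
 \cA(\bz)=\{\hat\bz\in\cZ:\ \hat\bz(t_i)=\bz(t_i)\ \forall i,\
 \hat\bp(t)\in\cF\ \forall t\}.
\]
This set contains $\bz$ and is weakly sequentially closed, so $J$ has a
minimizer $\hat\bz$ on it. This minimizer is stationary between the waypoint
times. If $J(\bz)\le E$, Proposition~\ref{prop:count} gives $\hat\bz\in\cS_M$.
Thus $\hat\bz$ is feasible for \eqref{eq:PM} and $J(\hat\bz)\le J(\bz)$. Under
the hypothesis of 3), the infimum of \eqref{eq:PM} is therefore at most that of
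\eqref{eq:P}, and 3) follows.

\emph{Step 3 (local converse).} Since $\cF$ may be nonconvex, the minimizer of
Step~2 can be far from $\bz$. We keep it close with a penalty. Let $\bz^\star$
be as in 2), and suppose that it is not a local minimizer of \eqref{eq:P}. Then
there are feasible $\bz$ with $J(\bz)<J(\bz^\star)$ and with
$\varepsilon=\norm{\bz-\bz^\star}_\cH>0$ arbitrarily small. The functional
\[
 \Phi(\hat\bz)=J(\hat\bz)+J(\bz^\star)
 \big(\varepsilon^{-2}\norm{\hat\bz-\bz^\star}_\cH^2-1\big)_+^2
\]
is convex, coercive, and $C^1$, so it has a minimizer $\hat\bz$ on $\cA(\bz)$.
From $\Phi(\hat\bz)\le\Phi(\bz)=J(\bz)<J(\bz^\star)$, we get
\begin{equation}\label{eq:better}
 J(\hat\bz)<J(\bz^\star),\qquad
 \norm{\hat\bz-\bz^\star}_\cH^2<2\varepsilon^2 .
\end{equation}
Let $\cT$ consist of the waypoint times and the movable knots of $\bz^\star$,
so that $|\cT|\le N+M$. Let $\delta\bz$ be an admissible variation of $\hat\bz$
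on a component of $(0,\tf)\setminus\cT$. Differentiating $\Phi$ gives, for some
$\lambda\ge0$,
\[
 (1+\lambda)\ip{\hat\bz}{\delta\bz}-\lambda\ip{\bz^\star}{\delta\bz}\ge0 .
\]
The reproducing property gives $\ip{\bz^\star}{\delta\bz}=0$, because
$\delta\bz$ vanishes on $\cT$. So $\hat\bz$ is stationary on each component. By
Proposition~\ref{prop:count}, it has at most $M+2rqM$ knots outside $\cT$, and
hence belongs to $\cS_{M'}$. It is feasible for (P$_{M'}$), so
\eqref{eq:better} contradicts the local minimality of $\bz^\star$.

\emph{Step 4 (existence).} Let $\cG\subseteq\cD_z$. Then every feasible point
of a reduced program is feasible for \eqref{eq:P}. Each $\cC_i\cap\cG$ is closed
in $\R^n$, so the feasible set of \eqref{eq:P} is weakly sequentially closed.
If it contains a point of cost at most $E$, then $J$ attains its minimum on it.
By 1), all global minimizers lie in $\cS_M$, which proves 4).
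\end{proof}

For $k=0$, we have $q=0$ and $M=M'=0$. Items 1)--3) are then
\cite[Thm.~III.3]{yang}, for an arbitrary controllable pair. In general, items
1) and 2) characterize the local minimizers of \eqref{eq:P} with cost at most
$E$. In item 4), any feasible trajectory supplies a value of $E$. A large value
increases $M$ but never invalidates the result, unlike in the energy-tube
assumption of \cite{yang}.

\begin{remark}[The remaining path constraint]
Program \eqref{eq:PM} has finitely many unknowns, but it still imposes
$\bp(t)\in\cF$ for all $t$. If $\mA$ is nilpotent, the kernel is piecewise
polynomial. If $\cF$ and the $\cC_i$ are also semialgebraic, quantifier
elimination \cite{basu} replaces all constraints by a finite Boolean
combination of polynomial inequalities. We make no claim of efficiency.
\end{remark}

\subsection{Arbitrary Angles and the Parity of the Order}\label{sec:parity}

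A \emph{sharp corner} of a convex polyhedron is a point that lies on two facets
whose outer normals have a negative inner product. Lemma~\ref{lem:window} does
not apply there. It can be replaced by an argument that uses the sign $(-1)^r$
of the leading coefficient of $D_\chi$. All polyhedra below are closed and have
nonempty interior.

\begin{theorem}\label{thm:parity}
Let Assumption~\ref{ass:model} hold with $\chi_1=\dots=\chi_k=\chi$ and
$\chi(0)=0$. Suppose that either
\begin{enumerate}
\item[a)] $r$ is odd and $\cF$ is a convex polyhedron, or
\item[b)] $r$ is even and $\cF$ is the complement of the interiors of finitely
many pairwise disjoint convex polyhedra.
\end{enumerate}
Let $\bz$ be a local minimizer of \eqref{eq:P} such that none of
$\bp(0),\bp(t_1),\dots,\bp(t_N)$ is a sharp corner. Then, for all large $M$,
$\bz$ belongs to $\cS_M$ and is a local minimizer of \eqref{eq:PM}. If $\bz$ is
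a global minimizer of \eqref{eq:P} and $\cG\subseteq\cD_z$, it is a global
minimizer of \eqref{eq:PM} for these $M$.
\end{theorem}

\begin{proof}
As before, $\bz$ is stationary between the waypoint times. We show that, for
every $\tau\in[0,\tf]$, it is knot-free near each point of a punctured
neighborhood of $\tau$. Compactness and Lemma~\ref{lem:pieces} then give
$\bz\in\cS_M$ for some $M$. The other claims follow as in Steps~1 and~4 above.

\emph{Step 1 (localization).} If $\bp(\tau)$ is interior to $\cF$,
Lemma~\ref{lem:slide} applies on each side of $\tau$ with no walls. Otherwise,
$\bp(\tau)$ lies on the boundary of exactly one of the polyhedra, say $\cO$.
The facets through $\bp(\tau)$ form a compatible wall system on a small ball
$\cU$. In $\cU$, we have $\cO=\bigcap_j\{h_j\ge0\}$ in case a) and
$\cO=\bigcap_j\{h_j\le0\}$ in case b). In both cases,
\begin{equation}\label{eq:par}
 (-1)^rh_j\le0\quad\text{on }\cO .
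\end{equation}
If $\tau$ is $0$ or a waypoint time, this system is aligned, and
Lemma~\ref{lem:window} applies on each side of $\tau$. We may thus assume that
$\bz$ is stationary on an interval $\cI\ni\tau$ with $\bp(\cI)\subseteq\cU$.
Since $D_\chi$ is invariant under time reversal, we only treat $t>\tau$.

As $\cO$ has interior points, some $\be_0$ satisfies $\bn_j\tp\be_0>0$ for all
$j$. Lemma~\ref{lem:sign} applies to all $\be$ near $\be_0$, and these vectors
span $\R^k$. So $\bmu=D_\chi\bp$ is a locally finite vector measure on $\cI$.
It suffices to show that $\bmu=\bo$ on some interval $(\tau,t)$. Indeed, the
first $k$ subsystems then contribute zero to $\ip{\bz}{\delta\bz}$ for
variations on that interval, by integration by parts. The remaining subsystem
also contributes zero, because its variations of both signs are admissible.

\emph{Step 2 (recurrent walls).} Call $t$ a \emph{contact time} if $\bp(t)$ lies
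on the boundary of $\cO$. Let $\cJ$ be the set of $j$ such that $h_j(\bp(t))=0$
along a sequence of contact times $t>\tau$ that tends to $\tau$. Choose
$\eta>0$ so that only walls of $\cJ$ vanish at contact times in
$\cI_+=(\tau,\tau+\eta)\subset\cI$. If $\cJ$ is empty, there is no contact time
in $\cI_+$ and $\bmu=\bo$ there. Assume that $\cJ$ is nonempty, and let
\[
 \cK=\{\be\in\R^k:\ \bn_j\tp\be\ge0\ \ \forall j\in\cJ\}.
\]
Near each $\bp(t)$ with $t\in\cI_+$, some subfamily of $(h_j)_{j\in\cJ}$ is a
wall system. Nonnegativity of a distribution is a local property, so
Lemma~\ref{lem:sign} gives
\begin{equation}\label{eq:cone}
 \be\tp\bmu\ge0\quad\text{on }\cI_+\text{ for all }\be\in\cK .
\end{equation}

\emph{Step 3 (integral representation).} Let $\bxi(t)$ be the orthogonal
projection of $\bp(t)-\bp(\tau)$ onto the span of $(\bn_j)_{j\in\cJ}$. If $\be$
is orthogonal to this span, then $\pm\be\in\cK$ and $\be\tp\bmu=0$ on $\cI_+$.
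Since $D_\chi$ annihilates constants, $D_\chi\bxi=\bmu$ on $\cI_+$.

The derivative $\bxi^{(2r-1)}$ has bounded variation near $\tau$, so $\bxi$ has
a right Taylor expansion of order $2r-1$ at $\tau$. For $j\in\cJ$, the zeros of
$\bn_j\tp\bxi=h_j(\bp)$ accumulate at $\tau$ from the right. Hence its Taylor
polynomial vanishes, and so does that of $\bxi$. Variation of constants yields
\begin{equation}\label{eq:voc}
 (-1)^r\bxi(t)=\int_{(\tau,t)}g(t-s)\dd\bmu(s),\qquad t\in\cI_+,
\end{equation}
where $g(t)=t^{2r-1}/(2r-1)!+O(t^{2r})$ is the impulse response of
$(-1)^rD_\chi$. We reduce $\eta$ so that $g>0$ on $(0,\eta)$.

\emph{Step 4 (parity).} Take a contact time $t\in\cI_+$. By \eqref{eq:par}, the
vector $\be=-(-1)^r\bxi(t)$ belongs to $\cK$. Multiplying \eqref{eq:voc} by
$\be\tp$ and using \eqref{eq:cone} gives $-\norm{\bxi(t)}^2\ge0$. Thus
$\bxi(t)=\bo$. For every $\be\in\cK$, the positive function $g(t-\cdot)$ then
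has zero integral against the nonnegative measure $\be\tp\bmu$ on $(\tau,t)$.
So this measure vanishes. The cone $\cK$ contains a neighborhood of $\be_0$,
and therefore $\bmu=\bo$ on $(\tau,t)$.
\end{proof}

Theorem~\ref{thm:parity} shows that increasing $M$ reaches the minimizer after
finitely many steps. Unlike Theorem~\ref{thm:main}, it provides neither a bound
on $M$ nor a local converse.

\section{Examples and Limits of the Reduction}\label{sec:ex}

The examples in this section are analytic. We first exhibit regions covered by
Theorem~\ref{thm:main} and then show that hypotheses on the walls are needed.

\subsection{Regions That Satisfy the Angle Condition}\label{sec:regions}

\subsubsection{The Single-Link Arm}
The arm of \cite[Sec.~IV]{yang} has $\cD_z=(-l,l)\times\R$ and
$\chi(s)=s^2+\Omega^2$. For $\Omega=0$ and the faster task considered there,
the only minimizer found leaves $\cD_z$ and is rejected. Take $\cF=[-l',l']$
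with $0<l'<l$. Assumption~\ref{ass:angle} holds for every $\Omega$ with
$\rho=l'$ and $q=1$, and $\cG\subset\cD_z$. The task is feasible, since short
excursions through $p=0$ attain any prescribed speeds. By item 4) of
Theorem~\ref{thm:main}, for either linear model, \eqref{eq:PM} yields a
physically valid global minimizer of the problem with $|p|\le l'$.

\subsubsection{Minimum Snap among Boxes}
Let $k=3$ and $\chi_l(s)=s^4$. Remove from $\R^3$ finitely many open rectangular
boxes of any orientations, whose side lengths and mutual distances are at least
$2\rho$. An open ball of radius $\rho$ meets at most one box, and at most one of
each pair of its parallel face planes. So Assumption~\ref{ass:angle} holds with
$q=3$, and $M=24(N+\lfloor L/\rho\rfloor)$ movable knots suffice.

\subsubsection{Arbitrary Open Regions}
The angle condition can always be met by faceting the boundary finely.

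\begin{proposition}\label{prop:dense}
Let $\chi_1=\dots=\chi_k$ vanish at $0$. For every compact subset $\cK$ of an
open set $\cU\subseteq\R^k$, some compact $\cF$ with
$\cK\subseteq\cF\subset\cU$ satisfies Assumption~\ref{ass:angle}.
\end{proposition}

\begin{proof}
Take $f\in C_c^\infty(\cU)$ with $f=1$ on $\cK$ and, by Sard's theorem, a
regular value $c\in(0,1)$. There are $\gamma>0$ and $0<\eta<\min(c,1-c)$ such
that $\norm{\nabla f}\ge\gamma$ wherever $|f-c|\le\eta$. Choose $\rho$ so that
$\nabla f$ varies by at most $\gamma/8$ on each ball of radius $\rho$.
Interpolation on a fine uniform triangulation gives a continuous piecewise
affine $\tilde f$, with finitely many distinct affine pieces, such that
$|\tilde f-f|\le\eta$ and $\norm{\nabla\tilde f-\nabla f}\le\gamma/8$. The set
$\cF=\{\tilde f\ge c\}$ is compact and lies between $\cK$ and $\cU$.

A ball of radius $\rho$ centered in $\cF$ either lies in $\cF$ or contains a
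point where $\tilde f=c$. In the second case, the gradients of all pieces in
the ball lie within $\gamma/4$ of one vector of norm at least $\gamma$. Their
inner products are thus positive. On a closed convex domain, a continuous
piecewise affine function is a maximum of minima of its affine pieces
\cite{ovchinnikov}. Hence these pieces, minus $c$, form an aligned wall system.
Compatibility is automatic.
\end{proof}

Suppose in addition that $\cD_z$ is the set of states with $\bp\in\cU$. Along
any feasible trajectory of the problem of \cite{yang}, $\bp$ has compact range
in $\cU$. Apply Proposition~\ref{prop:dense} to a compact exhaustion of $\cU$.
If that problem is feasible, its infimum, attained or not, is then the limit of
the minima of the exact programs given by item 4) of Theorem~\ref{thm:main}.

\subsection{Minimizers That Are Not Finite Expansions}

The sign condition in Definition~\ref{def:wall} cannot be omitted. Let $k=1$,
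$\chi(0)\ne0$, and $\cF=[1,\infty)$, and let the system start and end at rest at
$p=1$. Along $p\equiv1$, every feasible difference satisfies
$\ip{\bz}{\delta\bz}=\chi(0)^2\int\delta p\dd t\ge0$. This trajectory is
therefore optimal, but it is knot-free on no interval.

The next theorem shows that neither alignment in Theorem~\ref{thm:main} nor odd
order in case a) of Theorem~\ref{thm:parity} can be omitted. Its self-similar
spiral follows the tradition of chattering examples \cite{robbins,zelikin}.

\begin{theorem}\label{thm:spiral}
Let $r\ge2$ be even, $k=m=3$, $\chi_l(s)=s^r$, and $\cD_z=\R^{3r}$. There are a
convex polyhedral cone $\cF$ and prescribed initial and final states, with
outputs interior to $\cF$, such that the unique minimizer of \eqref{eq:P} is
not a finite kernel expansion.
\end{theorem}

\begin{proof}
\emph{Step 1 (ansatz).} For an integer $\nu$ and $\beta,\gamma>0$ to be chosen,
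let $\sigma=2\pi/(\nu\beta)$. For $j\in\mathbb Z$, set $s_j=e^{j\sigma}$ and
\[
 \bn_j=\big(1,\ \gamma\cos(2\pi j/\nu),\ \gamma\sin(2\pi j/\nu)\big).
\]
The cone $\cF=\{\bp:\bn_j\tp\bp\ge0\ \forall j\}$ is polyhedral, since $\bn_j$
has period $\nu$ in $j$. Define
\[
 \bp(t)=\sum_{j\in\mathbb Z}\sigma s_j\,(|t|-s_j)_+^{2r-1}\,\bn_j .
\]
Let $f(u)=e^{-u}(1-e^{-u})^{2r-1}$ for $u\ge0$ and $f(u)=0$ for $u<0$. Direct
substitution gives
\begin{equation}\label{eq:ab}
 \bn_j\tp\bp(\pm e^x)=e^{2rx}\,(a+\gamma^2b)(x-j\sigma),
\end{equation}
where
\begin{align*}
 a(x)&=\textstyle\sum_{l\in\mathbb Z}\sigma f(x-l\sigma)>0,\\
 b(x)&=\textstyle\sum_{l\in\mathbb Z}\sigma f(x-l\sigma)\cos(\beta l\sigma).
\end{align*}
Both functions have period $\nu\sigma=2\pi/\beta$.

\emph{Step 2 (choice of the parameters).} Euler's beta integral gives
\[
 F(\beta)=\int f(u)e^{-\mathrm i\beta u}\dd u
 =\frac{(2r-1)!}{\prod_{l=1}^{2r}(l+\mathrm i\beta)} .
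\]
Thus $F=|F|e^{-\mathrm i\psi}$, where
$\psi(\beta)=\sum_{l=1}^{2r}\arctan(\beta/l)$ increases strictly from $0$ to
$r\pi\ge2\pi$. Choose $\beta_-<\beta_0<\beta_+$ with $\psi(\beta_0)=\pi$ and
$\psi(\beta_\pm)=\pi\pm\pi/4$.

The function $f$ is $C^2$, and $f,f',f''$ have bounded variation and decay
exponentially. As $\nu\to\infty$, the Riemann sums $a$ and $b$ therefore
converge to $F(0)$ and $|F(\beta)|\cos(\beta x-\psi(\beta))$. The convergence
includes two $x$-derivatives and is uniform in $x$ and
$\beta\in[\beta_-,\beta_+]$. In the same sense,
\[
 G(x)=-\frac{b(x)}{a(x)}\ \longrightarrow\
 \frac{|F(\beta)|}{F(0)}\cos\big(\beta x+\pi-\psi(\beta)\big).
\]
The derivative of the limit at $x=0$ has the sign of $\beta-\beta_0$. For large
$\nu$, the intermediate value theorem gives a $\beta_\nu\in[\beta_-,\beta_+]$
with $G'(0)=0$, and $\beta_\nu\to\beta_0$. With $\beta=\beta_\nu$, the
$2\pi$-periodic function $\theta\mapsto G(\theta/\beta_\nu)$ tends in $C^2$ to a
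positive multiple of $\cos\theta$. For large $\nu$, it is strictly concave near
its critical point $0$ and smaller elsewhere in the period. So $G$ attains its
positive maximum exactly on $\nu\sigma\mathbb Z$.

Fix such a $\nu$ and set $\gamma^2=1/G(0)$. Then
$a+\gamma^2b=a\,(1-G/G(0))\ge0$. By \eqref{eq:ab}, $\bp$ stays in $\cF$,
$\bn_j\tp\bp(\pm s_j)=0$, and $\bp(t)$ is interior to $\cF$ unless $t=0$ or
$|t|$ is some $s_j$.

\emph{Step 3 (optimality).} Choose $T>0$ different from all $s_j$. Up to a time
shift, pose \eqref{eq:P} on $[-T,T]$ with the end states of $\bp$. On this
interval,
\[
 \bp^{(2r)}=(2r-1)!\sum_{s_j<T}\sigma s_j\,\bn_j\,(\delta_{s_j}+\delta_{-s_j})
\]
is a finite measure. Let $\tilde\bz$ be feasible. Since $r$ is even and
$\bn_j\tp\bp(\pm s_j)=0$, integrating by parts $r$ times shows that
$\ip{\bz}{\tilde\bz-\bz}$ equals
\[
 (2r-1)!\sum_{s_j<T}\sigma s_j\,
 \bn_j\tp\big(\tilde\bp(s_j)+\tilde\bp(-s_j)\big)\ge0 .
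\]
Hence $J(\tilde\bz)\ge J(\bz)+\norm{\tilde\bz-\bz}_\cH^2$, and $\bz$ is the
unique minimizer. For a finite kernel expansion, $\bp^{(2r)}$ has finite
support, whereas here it has infinitely many atoms.
\end{proof}

\section{Conclusion}\label{sec:concl}

The exact reduction of WCTO survives contact with polyhedral walls and
obstacles that constrain decoupled flat outputs. For aligned and compatible
walls, an explicit number of movable knots suffices at every order, and both
the local and the global converse hold. For identical models that contain an
integrator, with the initial point and the waypoints off sharp corners,
minimizers are finite expansions inside a convex polyhedron at odd order and
outside disjoint convex polyhedra at even order. Inside a convex polyhedron at
even order, they need not be. We have not bounded the number of knots at sharp
corners, nor settled odd orders $r\ge3$ outside obstacles with such corners.
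Constraints on derivatives of the flat outputs and the physical input cost are
also outside our results.

\end{document}
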